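# Parameter Learning in Markov Random Fields at a Total Cost Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Block belief propagation learning makes each training iteration cheap, but it still visits every block, so its total cost grows with the network. In this paper, we study the total cost of minimizing the convex belief propagation learning objective to accuracy $\epsilon$ per edge. We prove that, on every graph and at every temperature, this cost is polynomial in $1/\epsilon$ and independent of the number of variables and their degrees. The exponent obeys a dichotomy. For binary variables, the optimal cost is $\Theta(\epsilon^{-2})$ at every temperature. For three labels and potentials bounded by $\beta$, it is $(1/\epsilon)^{\Theta(e^\beta)}$ on graphs of degree three, and the exponent is $O(\beta e^\beta)$ on arbitrary graphs. The lower bounds hold for every algorithm.

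## 1 Introduction

Markov random fields (MRFs) and conditional random fields often share a few parameters across a very large network. A standard way to train them replaces the log partition function with a convex variational approximation, whose gradient is computed by convex belief propagation (BP) (Wainwright and Jordan 2008). Every gradient then requires inference on the whole network.

Lu, Liu, and Huang (2019) proposed *block belief propagation learning* (BBPL), which refreshes the beliefs of one block per gradient step. For templated models, the cost of a step does not depend on the network size. They proved linear convergence under a contraction assumption on the block updates. However, BBPL must sweep through all the blocks, so the number of steps still grows with the network.

In this paper, we ask whether the *entire* training run can be independent of the network size, and at what price in accuracy. The main difficulty is that strong potentials carry influence over long distances, and in a general network the neighborhoods at those distances are huge. We show that size-independent training is nevertheless possible on every graph, and we identify its cost.

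### 1.1 Related Work

Regarding learning, inner-dual methods (Hazan, Schwing, and Urtasun 2016) interleave parameter updates with passes over the whole network. Mizrahi, Denil, and de Freitas (2014) fit untied parameters from local subproblems, which changes the estimator. Domke (2015) analyzes maximum likelihood over fast-mixing parameter sets.

Regarding local inference, the log partition function has local approximations on graphs with restricted geometry (Jung and Shah 2006) and constant-time approximations on dense graphs (Jain, Koehler, and Mossel 2017). The closest result for general sparse graphs is due to Yoshida (2011). For bounded degree, he gives local access to a near-optimal point of the unregularized local polytope relaxation, with a query bound doubly exponential in $\mathrm{poly}(1/\epsilon)$. Like him, we simulate a distributed algorithm on a neighborhood (Parnas and Ron 2007). Applied to any method with a size-independent linear rate, this simulation gives some polynomial bound for bounded degree. It does not by itself handle hubs or identify the exponent.

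Regarding acceleration, Lee et al. (2020) accelerate entropy-regularized message passing, with sublinear rates that depend on the graph size. Our recursion follows the scheme of Auslender and Teboulle (2006). Under relative smoothness alone, such schemes cannot accelerate in general (Dragomir et al. 2022), and accelerated rates rest on further geometric conditions (Hanzely, Richtárik, and Xiao 2021; Scieur 2026; Yamashita, Takahashi, and Takeda 2026). We prove an unconditional accelerated rate for convex BP.

Finally, regarding lower bounds, Průša and Werner (2013) show that local polytopes can encode arbitrary linear programs. Andoni, Krauthgamer, and Pogrow (2019) use high-girth graphs to separate diagonally dominant from positive definite systems, when one coordinate of the solution is wanted. Montanaro and Shao (2024) derive lower bounds for entries of matrix functions from the Forrelation problem (Aaronson and Ambainis 2015). Our construction borrows the high-girth graphs and the idea of a hidden correlation between two sign vectors. It must also handle a nonlinear problem and an average over the whole network.

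### 1.2 Contributions

Let $q$ be the number of labels and let $\beta$ bound the potentials. We prove the following bounds on the total number of queries to the model and data. None depends on the network size. The upper bounds also hold for time, up to a factor equal to the number of parameters.

| Labels | Graphs | Total cost |
|---|---|---|
| $q=2$ | all | $\Theta(\epsilon^{-2})$ |
| fixed $q\ge3$ | fixed degree bound $\Delta\ge 3$ | $(1/\epsilon)^{\Theta(e^\beta)}$ |
| fixed $q\ge3$ | all | between $(1/\epsilon)^{\Omega(e^\beta)}$ and $(1/\epsilon)^{O(\beta e^\beta)}$ |
| fixed $q$ | polynomial growth, e.g., grids | $O(\epsilon^{-2})$ |

We do not assume contraction of block updates, correlation decay of the MRF, strong convexity of the loss, or a correctly specified model.

## 2 Background

In this section, we fix the objective and the cost model. We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}v=\max_i v(i)-\min_i v(i)$.

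### 2.1 Convex Belief Propagation for MRFs

Let $G=(V,E)$ have $m$ edges, degrees $d_s\ge1$, and maximum degree $\Delta$. Each variable $X_s$ has between $2$ and $q$ labels. We split each unary potential evenly among the incident edges, so that $\Pr(X)\propto\exp\sum_e\theta_e(X_e)$.

Let $h(p)=\sum_i p(i)\log p(i)$. The local polytope $\mathbb L(G)$ consists of distributions $\tau_s$ and $\tau_e$ such that each $\tau_e$ has the beliefs of its endpoints as marginals. Convex BP computes the maximizer $\tau^*$ in

$$B(\theta)=\max_{\tau\in\mathbb L(G)}\Big\{\sum_e\big(\theta_e\cdot\tau_e-h(\tau_e)\big)-\sum_s\rho_s h(\tau_s)\Big\}.\tag{1}$$

Throughout, the vertex counting numbers $\rho_s\ge0$ are arbitrary. The edges share one positive counting number, which we have scaled to one.

For positive distributions $p,p'$ at the ends of $e$, define

$$g_e(p,p')=\min\{h(\pi)-\theta_e\cdot\pi:\ \pi\text{ has marginals }p,p'\}.$$

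By exponential family duality, $g_e$ is the conjugate of $(a,a')\mapsto\log\sum_{i,j}e^{\theta_e(i,j)+a(i)+a'(j)}$. The minimizer has the form

$$\pi_e(p,p')(i,j)=e^{\theta_e(i,j)+a(i)+a'(j)},\tag{2}$$

where $(a,a')=\nabla g_e(p,p')$ up to additive constants. Both $g_e$ and $\pi_e$ are smooth in $(\theta_e,p,p')$. We represent gradients on a simplex by zero-sum vectors.

### 2.2 Learning Parameters of MRFs

We consider templated or conditional models

$$\theta_e(i,j)=\theta^0_e(i,j)+w\cdot M_e(i,j),$$

where $w$ lies in the unit ball of $\mathbb R^K$. We assume that $|\theta_e(i,j)|\le\beta$ for all such $w$, where $\beta\ge1$. In particular, $|M_e(i,j)|\le\beta$. A dataset of several examples is represented by their disjoint union.

Given observed labels $\hat X$, the loss per edge and its gradient are

$$L(w)=\frac1m\Big(B(\theta)-\sum_e\theta_e(\hat X_e)\Big),\qquad \nabla L(w)=\frac1m\sum_e\Big(\mathbb E_{\tau_e^*}M_e-M_e(\hat X_e)\Big).\tag{3}$$

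The input is stored in adjacency lists. One *query* does one of the following:

- It draws a uniformly random edge.
- It reads $d_s$, $\rho_s$, $\hat X_s$, or a specified entry in the list of a vertex $s$.
- It reads the tables and endpoints of an edge, with its positions in the two lists.

Arithmetic, elementary functions, and uniform random draws take unit time. An *$\epsilon$-learner* is a randomized algorithm whose output satisfies $\mathbb E L(w)\le\min_{|w'|\le1}L(w')+\epsilon$ on every instance of the class considered. We take $0<\epsilon<1$.

## 3 Sampled Block Learning

In this section, we describe our method, bound its cost, and state the lower bounds.

### 3.1 Algorithm Description

The method stores no beliefs between gradient steps. Each step samples an edge and runs inference on a block around it. The block must stay small even if it contains a hub. We therefore give every *half-edge* $(e,s)$, where $s\in e$, its own copy of the belief of $s$, and we let each copy communicate with only a few others.

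An *array* assigns to each half-edge $(e,s)$ a vector indexed by the labels of $s$. We use the inner product and norm

$$\langle v,v'\rangle=\frac1{2m}\sum_{(e,s)}v_{e,s}\cdot v'_{e,s},\qquad\|v\|^2=\langle v,v\rangle.$$

A *node array* is one in which $v_{e,s}$ depends only on $s$. Let $\Pi$ be the orthogonal projection onto node arrays, which averages the copies at each vertex. We identify $\tau^*$ with its node array. Set

$$\kappa=e^{2\beta},\qquad b=2\beta+\log q,\qquad \alpha=\min\Big\{\frac1{12e^\beta},\frac1{160b^3}\Big\},\qquad\lambda=1-\frac\alpha4.$$

Let $\mathcal C$ denote the distributions whose entries are all at least $e^{-b}$. Inference uses three maps on arrays.

- **Edge gradient.** Let $f_e(p,p')=g_e(p,p')-\frac12h(p)-\frac12h(p')$. On the two halves of $e=\{s,s'\}$, the array $\mathcal G(y)$ holds the two parts of $\nabla f_e(y_{e,s},y_{e,s'})$.
- **Clipped softmax.** With $\mu_s=\frac12+\rho_s/d_s$, let $Z(u)_{e,s}=\arg\min_{z\in\mathcal C}\{u_{e,s}\cdot z+\mu_sh(z)\}$.
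- **Sparse averaging.** The symmetric stochastic matrix $W$ mixes copies of the same vertex. It satisfies $\|W-\Pi\|\le e^{-7b}$ and has at most $S=\min\{\Delta,e^{O(b)}\}$ nonzero entries per row. Lemma 3 constructs it.

**Algorithm 1: Accelerated local inference.** Let $x^0=z^0$ be uniform, and set $u^0=r^{-1}=\mathcal G(y^{-1})=0$. For $t=0,1,\dots$, compute

$$\begin{aligned}
y^t&=(1-\alpha)x^t+\alpha z^t,\\
r^t&=W\big(r^{t-1}+\mathcal G(y^t)-\mathcal G(y^{t-1})\big),\\
u^{t+1}&=(1-\alpha)u^t+\alpha r^t,\\
z^{t+1}&=Z(u^{t+1}),\\
x^{t+1}&=(1-\alpha)x^t+\alpha z^{t+1}.
\end{aligned}$$

**Algorithm 2: Sampled block learning.** Start at $w=0$, repeat the following $N$ times, and return the average of the points at which gradients were estimated.

1. Draw a uniformly random edge $e=\{s,s'\}$.
2. Compute $y^T_{e,s}$ and $y^T_{e,s'}$ for the current $w$, evaluating only the entries of Algorithm 1 on which they depend.
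3. Let $\pi=\pi_e(y^T_{e,s},y^T_{e,s'})$ and $\hat g_T(e)=\mathbb E_\pi M_e-M_e(\hat X_e)$.
4. Replace $w$ with the projection of $w-\hat g_T(e)/(2\beta\sqrt N)$ onto the unit ball.

### 3.2 Convergence Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. For suitable $N$ and $T$ depending only on $\beta,q,\epsilon$, Algorithm 2 is an $\epsilon$-learner on every graph. It uses $O_{\beta,q}(\epsilon^{-k})$ queries and $O_{\beta,q}(K\epsilon^{-k})$ time, where*

$$k=C\,(e^\beta+\log^3q)\,\min\{\log(2\Delta),\ \beta+\log q\}.$$

*Proof sketch.* Relative to the entropy, inference has condition number $O(e^{2\beta})$. First, we show that momentum attains the square root of this number. The usual argument fails at coordinates where $z^t$ is much larger than $y^t$, but there the convexity gap of the entropy absorbs the error. Second, we show that sparse averaging preserves the rate. Third, we count the entries evaluated. Appendix A gives the complete proof. $\square$

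### 3.3 A Matching Lower Bound

The factor $e^\beta$ in the exponent cannot be avoided by any block schedule or any other method.

**Theorem 2.** *For every $\beta\ge2$ and all sufficiently small $\epsilon$, every $\epsilon$-learner makes $\Omega_\beta(\epsilon^{-e^\beta/1000})$ expected queries on some instance. This holds even if $q=3$, $K=1$, all counting numbers equal one, and the graph is 3-regular and known to the learner.*

*Proof sketch.* We use a soft version of the constraint that exactly one of three variables has label 1. First, we show that a small perturbation travels a distance of order $e^\beta$ before its Euclidean norm decays. Second, we hide a correlation between the features and distant potentials, and we show that it determines the sign of the gradient. Third, we show that detecting it takes exponentially many queries in the distance. Appendix B gives the complete proof. $\square$

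### 3.4 Binary Models and Lattice Models

The hard instances have three labels and exponentially growing neighborhoods. With two labels, or with polynomial growth, the temperature affects only the constant factor.

**Theorem 3.**

*(a) If $q=2$, then on every graph there is an exactly unbiased estimator of $\nabla L(w)$ whose second moment and expected number of queries are $O_\beta(1)$. It yields an $\epsilon$-learner with $O_\beta(\epsilon^{-2})$ expected queries and $O_\beta(K\epsilon^{-2})$ expected time.*

*(b) Every $\epsilon$-learner for binary models makes $\Omega(\epsilon^{-2})$ expected queries on some instance, as $\epsilon\to0$.*

*(c) The bounds in (a) hold for every $q$ if each ball of radius $t$ in $G$ has at most $A(t+1)^D$ edges. The constants then depend on $\beta,q,A,D$.*

*Proof sketch.* With two labels, the log-odds solve a fixed-point equation that contracts in the maximum norm at every temperature. We linearize it around a rough estimate and remove the bias with a subcritical branching process. For (c), we randomize the depth of the block. Appendix C gives the complete proof. $\square$

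## 4 Conclusion

In this paper, we showed that convex BP learning can be completed at a cost independent of the size and degrees of the network. The optimal exponent of $1/\epsilon$ is two for binary variables, and it grows exponentially with the potential strength for three or more labels.

Several questions remain. For unbounded degrees, our bounds on the exponent differ by a factor of $\beta$. Our analysis does not cover negative vertex counting numbers, which occur in tree-reweighted BP. Finally, the hidden constants grow quickly with $\beta$, and we have not evaluated the algorithms empirically.

## Appendix A: Proof of Theorem 1

Symbols introduced within an appendix are local to it. We begin with three preliminary lemmas.

**Lemma 1.**

*(a) On zero-sum directions, $0\preceq\nabla^2f_e(p,p')\preceq\kappa\,\nabla^2\big(h(p)+h(p')\big)$.*

*(b) On arrays with values in $\mathcal C$, the map $\mathcal G$ is $\Lambda$-Lipschitz, where $\Lambda=e^{2b}$. Every vector of $\mathcal G(y)$ has oscillation at most $2b$.*

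*(c) For every $s$, $\operatorname{osc}\log\tau^*_s\le2\beta$. In particular, $\tau_s^*\in\mathcal C$.*

*Proof.* (a) By duality, $\nabla^2g_e$ is the inverse of the quadratic form $(\phi,\psi)\mapsto\operatorname{Var}_\pi(\phi(i)+\psi(j))$, where $\pi$ is given by (2). Likewise, $\nabla^2(h(p)+h(p'))$ is the inverse of $\operatorname{Var}_\pi\phi+\operatorname{Var}_\pi\psi$. The first form is at most twice the second, so $f_e$ is convex.

For the other direction we use the perturbation argument of Holley and Stroock (1987). The density of $\pi$ with respect to the product distribution $\pi^0\propto e^{a(i)+a'(j)}$ lies in an interval $[c,\kappa c]$. Since $\operatorname{Var}Y=\min_t\mathbb E(Y-t)^2$,

$$\operatorname{Var}_\pi(\phi+\psi)\ge c\big(\operatorname{Var}_{\pi^0}\phi+\operatorname{Var}_{\pi^0}\psi\big)\ge\kappa^{-1}\big(\operatorname{Var}_\pi\phi+\operatorname{Var}_\pi\psi\big).$$

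(b) On $\mathcal C$ we have $\nabla^2h\preceq e^bI$, and $\kappa\le e^b$. This gives the Lipschitz bound. Summing (2) over $j$ gives

$$\operatorname{osc}(a-\log p)\le2\beta.\tag{4}$$

Hence $\operatorname{osc}(a-\frac12\log p)\le2\beta+b/2\le2b$.

(c) The maximizer of (1) is positive, because entropy has infinite slope at the boundary. Let $a_{e,s}$ be the vectors in (2) at $\tau^*$. Stationarity says that

$$\rho_s\log\tau_s^*+\sum_{e\ni s}a_{e,s}\ \text{ is a constant vector.}\tag{5}$$

By (4), $(\rho_s+d_s)\operatorname{osc}\log\tau^*_s\le2\beta d_s$. $\square$

**Lemma 2.** *On each half-edge, $|Z(u)-Z(u')|\le2|u-u'|$ and $\|\log Z(u)-\log Z(u')\|_\infty\le2\operatorname{osc}(u-u')$.*

*Proof.* The first bound holds because $\mu_sh$ is $\frac12$-strongly convex. The optimality conditions give $\log Z(u)=\max\{-b,v\}$ coordinatewise, where $v$ is $-u/\mu_s$ plus a constant. Define $v'$ in the same way. If $v-v'$ does not change sign, then one of the two distributions dominates the other, so they are equal. Otherwise, $\|v-v'\|_\infty\le\operatorname{osc}(v-v')\le2\operatorname{osc}(u-u')$. $\square$

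**Lemma 3.** *A matrix $W$ as in Section 3.1 exists, and any row can be computed in $O_{\beta,q}(1)$ time.*

*Proof.* We place an expander on the copies of each vertex, as in Papadimitriou and Yannakakis (1991). The Margulis–Gabber–Galil graph on $\mathbb Z_n^2$ joins $(i,j)$ to $(i\pm2j,j)$, $(i\pm(2j+1),j)$, $(i,j\pm2i)$, and $(i,j\pm(2i+1))$. It is 8-regular, and its second eigenvalue is at most $5\sqrt2$ (Hoory, Linial, and Wigderson 2006, Theorem 8.2).

For a vertex of degree $d$, let $n=\lceil\sqrt d\,\rceil$, so that $d\le n^2\le2d$. Number the points of $\mathbb Z_n^2$ consecutively and merge those that are congruent modulo $d$. The resulting multigraph has degrees at most 16. Let $\mathcal L$ be its Laplacian. Lifting a zero-sum vector $v$ to $\mathbb Z_n^2$ preserves its Laplacian energy and cannot decrease its sum of squared deviations from the mean. Therefore

$$(8-5\sqrt2)|v|^2\le v^\top\mathcal Lv\le32|v|^2.$$

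Thus $I-\mathcal L/32$ is symmetric and stochastic, has at most 17 nonzero entries per row, and is within $0.98$ of exact averaging in operator norm. A power of order $O(b)$ is within $e^{-7b}$ and has $e^{O(b)}$ nonzero entries per row. If $d$ is below this bound, we use exact averaging instead. $\square$

### Step 1: Acceleration on Node Arrays

We allow errors in the gradients, in the manner of Schmidt, Le Roux, and Bach (2011).

**Lemma 4.** *Let $r^0,r^1,\dots$ be any node arrays whose vectors have oscillation at most $2b$. Define $x^t,y^t,z^t,u^t$ by the other four lines of Algorithm 1. Then there are numbers $v_t\ge0$ such that*

$$v_0\le b,\qquad\|y^t-\tau^*\|\le2v_t,\qquad v_{t+1}\le\Big(1-\frac\alpha2\Big)v_t+2\alpha\|r^t-\Pi\mathcal G(y^t)\|.$$

*Proof.* On node arrays, define

$$f=\frac1{2m}\sum_ef_e,\qquad H(\tau)=\frac1{2m}\sum_sd_s\mu_sh(\tau_s),\qquad F=f+H.$$

Then $\tau^*$ minimizes $F$, the function $f$ is convex with gradient $\Pi\mathcal G$, and $H$ is $\frac12$-strongly convex. Let $D$ be the Bregman divergence of $H$. The point $z^t$ minimizes $\psi_t=\langle u^t,\cdot\rangle+H$ over node arrays with values in $\mathcal C$. Hence $\psi_t(z)-\psi_t(z^t)\ge D(z,z^t)$ for every such $z$. Define

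$$v_t^2=F(x^t)-F(\tau^*)+\psi_t(\tau^*)-\psi_t(z^t).$$

Strong convexity shows that $x^t$ and $z^t$, and therefore $y^t$, are within $2v_t$ of $\tau^*$. By Lemma 1(b), $v_0^2=f(x^0)-f(\tau^*)\le2b\le b^2$.

We now drop the index $t$ and use primes for time $t+1$. By Lemma 1(a), $\mu_s\ge\frac12$, and convexity,

$$\begin{aligned}f(x')&\le f(y)+\langle\nabla f(y),x'-y\rangle+2\kappa D(x',y)\\&\le(1-\alpha)f(x)+\alpha f(\tau^*)+\alpha\langle\nabla f(y),z'-\tau^*\rangle+2\kappa D(x',y).\end{aligned}$$

Since $x'=(1-\alpha)x+\alpha z'$,

$$H(x')=(1-\alpha)H(x)+\alpha H(z')-(1-\alpha)D(x,x')-\alpha D(z',x').$$

Since $\psi'=(1-\alpha)\psi+\alpha(\langle r,\cdot\rangle+H)$,

$$\psi'(\tau^*)-\psi'(z')\le(1-\alpha)\big[\psi(\tau^*)-\psi(z)-D(z',z)\big]+\alpha\big[\langle r,\tau^*-z'\rangle+H(\tau^*)-H(z')\big].$$

Adding these three relations gives

$$v'^2\le(1-\alpha)v^2+\alpha\langle r-\nabla f(y),\tau^*-z'\rangle+\big[2\kappa D(x',y)-(1-\alpha)D(z',z)-\alpha D(z',x')\big].\tag{6}$$

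We claim that the last bracket is nonpositive in every coordinate. The divergence $D$ is a positively weighted sum of the scalar terms $\mathsf d(a,c)=a\log(a/c)-a+c$, which satisfy

$$\frac{(a-c)^2}{2\max\{a,c\}}\le\mathsf d(a,c)\le\frac{(a-c)^2}{c}.$$

Fix a coordinate. Every vector of $u$ has oscillation at most $2b$, so those of $u'-u$ have oscillation at most $4\alpha b$. By Lemma 2, $|\log(z'/z)|\le8\alpha b$. In particular, $z/2\le z'\le2z$ and $|z'-z|\le16\alpha bz$.

Next, $z\le9bx$ at all times. This holds initially, and it persists because

$$x'\ge z'\Big(\frac{(1-\alpha)(1-8\alpha b)}{9b}+\alpha\Big)\ge\frac{z'}{9b}.$$

It follows that $z\le9by$. Finally, $x'-y=\alpha(z'-z)$ and $\kappa\alpha^2\le1/144$, so

$$2\kappa\,\mathsf d(x',y)\le\frac{(z'-z)^2}{72y}.\tag{7}$$

*Case $z\le8y$.* The right side of (7) is at most $(z'-z)^2/(9z)\le(1-\alpha)\mathsf d(z',z)$.

*Case $z>8y$.* Here $x'\le z/8+\alpha z\le z/6\le z'/3$. Therefore $\mathsf d(z',x')\ge(\log3-\frac23)z'\ge z/5$. The right side of (7) is at most

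$$\frac{256\alpha^2b^2\cdot9b}{72}\,z=32\alpha^2b^3z\le\frac{\alpha z}5\le\alpha\,\mathsf d(z',x').$$

This proves the claim. Now (6) gives $v'^2\le(1-\alpha)v^2+2\alpha\|r-\nabla f(y)\|v'$. Hence $v'\le\sqrt{1-\alpha}\,v+2\alpha\|r-\nabla f(y)\|$. $\square$

### Step 2: Bounding the Disagreement Between Copies

The update of $r^t$ is gradient tracking (Nedić, Olshevsky, and Shi 2017), applied within each vertex.

**Lemma 5.** *Algorithm 1 satisfies $\|y^t-\tau^*\|\le3b\lambda^t$ for all $t$.*

*Proof.* All copies in $x^t,y^t,z^t$ lie in $\mathcal C$. Since $\Pi W=\Pi$, the array $\bar r^t=\Pi r^t$ equals $\Pi\mathcal G(y^t)$. By Lemma 1(b), we may apply Lemma 4 to $\bar r^t$. Denote the resulting sequences by $\bar x^t,\bar y^t,\bar z^t,\bar u^t$, and $v_t$.

Let $\xi=1/(32\Lambda)$ and $\omega=\|W-\Pi\|\le e^{-7b}\le1/(256b\Lambda^2)$. We prove by induction that

$$\|r^t-\bar r^t\|\le\xi\lambda^t.\tag{8}$$

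For $t=0$, the left side is at most $2b\sqrt q\,\omega\le\xi$. Suppose that (8) holds at all times before $t$.

A sequence with $c_0=0$ and $c_{i+1}\le(1-\alpha)c_i+\alpha A\lambda^i$ satisfies $c_i\le\frac43A\lambda^i$. Using this fact twice, together with Lemma 2, we obtain for $i\le t$

$$\|u^i-\bar u^i\|\le\tfrac43\xi\lambda^i,\qquad\|z^i-\bar z^i\|\le\tfrac83\xi\lambda^i,\qquad\|x^i-\bar x^i\|,\ \|y^i-\bar y^i\|\le4\xi\lambda^i.$$

Hence $\|\bar r^i-\Pi\mathcal G(\bar y^i)\|\le4\Lambda\xi\lambda^i=\lambda^i/8$. Lemma 4 then gives $v_i\le b\lambda^i$, and so

$$\|y^i-\tau^*\|\le(2b+4\xi)\lambda^i\le3b\lambda^i\qquad(i\le t).\tag{9}$$

Finally, $r^t-\bar r^t=(W-\Pi)\big(r^{t-1}-\bar r^{t-1}+\mathcal G(y^t)-\mathcal G(y^{t-1})\big)$. Its norm is at most

$$\omega(\xi+6b\Lambda)\lambda^{t-1}\le8b\Lambda\omega\lambda^t\le\xi\lambda^t.$$

Thus (8) and (9) hold at all times. $\square$

### Step 3: Bounding the Total Cost

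**Lemma 6.** *Suppose that, conditionally on the past, each gradient estimate has bias at most $\eta$ and second moment at most $R^2$. Then $N$ projected steps of size $\gamma=1/(R\sqrt N)$ from $0$ give an average iterate with expected excess loss at most $R/\sqrt N+2\eta$.*

*Proof.* Let $w^*$ minimize $L$ on the ball. Sum the inequalities

$$|w_{n+1}-w^*|^2\le|w_n-w^*|^2-2\gamma\,\hat g_n\cdot(w_n-w^*)+\gamma^2|\hat g_n|^2.$$

Then take expectations, and use $|w_n-w^*|\le2$ and the convexity of $L$. $\square$

Let $\hat g_\infty(e)$ be the term of $e$ in the gradient (3). By compactness, $\pi_e$ is Lipschitz on $\mathcal C\times\mathcal C$ with a constant depending only on $\beta$ and $q$. Lemma 5 therefore gives

$$\mathbb E_e|\hat g_T(e)-\hat g_\infty(e)|^2=O_{\beta,q}(\lambda^{2T}).\tag{10}$$

Also $|\hat g_T(e)|\le2\beta$. By Lemma 6, it suffices to take

$$N=\lceil16\beta^2/\epsilon^2\rceil,\qquad T=\frac4\alpha\log\frac1\epsilon+O_{\beta,q}(1).$$

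The variables on one edge after a round are determined by those on at most $2S+1$ edges before it. Each gradient estimate thus takes $O((2S+1)^T)$ edge updates.

The vectors in (2) need only be approximated. Each round is Lipschitz with a constant depending on $\beta$ and $q$, so tolerance $e^{-O_{\beta,q}(T)}$ preserves (10). Sinkhorn scaling of a positive matrix converges geometrically, at a rate depending only on the ratio of its extreme entries (Franklin and Lorenz 1989). It reaches this tolerance in $O_{\beta,q}(T)$ sweeps.

The total time is therefore $O_{\beta,q}(NKT(2S+1)^T)$, and the number of queries obeys the same bound without $K$. We have $1/\alpha=O(e^\beta+\log^3q)$ and $\log(2S+1)=O(\min\{\log(2\Delta),b\})$. This proves Theorem 1. $\square$

## Appendix B: Proof of Theorem 2

In this appendix, $c$ and $C$ denote positive constants that depend only on $\beta$.

Let $G$ be a 3-regular bipartite graph with sides $U$ and $U'$, each of size $n$. Such graphs exist with arbitrarily large girth: take bipartite double covers of the graphs of Erdős and Sachs (1963). Each vertex of $U'$ numbers its edges $1,2,3$. On the labels $\{1,2,3\}$, define

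$$\chi_i(x)=\frac{3\cdot\mathbf 1[x=i]-1}{\sqrt2}.$$

Under the uniform distribution, each $\chi_i$ has mean zero and variance one.

Let $r=1-3e^{2-2\beta}\ge\frac12$, let $0<\delta\le1$, and let $\sigma,\eta\in\{\pm1\}^U$. If $e=\{u,u'\}$ is the $i$th edge of $u'\in U'$, set

$$\theta_e(X_u,X_{u'})=\log\big(1+r\chi_1(X_u)\chi_i(X_{u'})\big)+\text{const}+\tfrac13(\delta\eta_u+w\sigma_u)\chi_1(X_u).$$

The first term has oscillation $\log\frac{1+2r}{1-r}\le2\beta-2$, and we choose the constant to center it. The last term has absolute value below one. Hence $|\theta_e|\le\beta$. All observed labels are 1, and all $\rho_s$ equal one.

Write $\tau_s=(1+\xi_s)/3$, where $\xi_s$ has mean zero. We measure $\xi_s$ with the inner product $(\cdot,\cdot)$ of the uniform distribution on labels, and we sum over vertices without normalizing. Put $a_u=(\xi_u,\chi_1)$. Let $\Phi(\xi)=\sum_eg_e+\sum_sh(\tau_s)$, evaluated with $\delta=w=0$. Inference minimizes $\Phi(\xi)-\sum_u(\delta\eta_u+w\sigma_u)a_u$, and at its minimizer

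$$L'(w)=\frac1{3n}\sum_{u\in U}\sigma_u(a_u-\sqrt2).\tag{11}$$

The table $(1+r\chi_1\chi_i)/9$ has uniform marginals, so $\nabla\Phi(0)=0$. By Lemma 1(a), $\Phi$ is strongly convex with an absolute modulus. Consequently, $L'$ is $C$-Lipschitz, and the minimizer at $w=0$ satisfies

$$\sum_s|\xi_s|^2\le C\delta^2n.\tag{12}$$

### Step 1: Computing the Linear Response

Let $A$ be the $U'\times U$ biadjacency matrix. Set $k=r/(1-r^2)$ and $\gamma=(32+27rk)/k^2$, and define $\omega>0$ by $\cosh\omega=1+\gamma/4$.

**Lemma 7.** *The block of $\nabla^2\Phi(0)^{-1}$ on the coordinates $(a_u)$ is*

$$\Gamma=\frac{8+3rk}{k^2}\,(\gamma I+A^\top A)^{-1}.$$

*On the infinite 3-regular tree, the entry of $(\gamma I+A^\top A)^{-1}$ between vertices at distance $2j$ is*

$$G_j=\frac{(-e^{-\omega}/2)^j}{\gamma+3-3e^{-\omega}}.$$

*Moreover, $\omega\le50e^{-\beta}$.*

*Proof.* For mean-zero $\phi$ and $\psi$, the variance form of an edge at $\xi=0$ is $|\phi|^2+|\psi|^2+2r(\phi,\chi_1)(\psi,\chi_i)$. With $a'_e=(\xi_{u'},\chi_i)$, its inverse form is

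$$|\xi_u|^2+|\xi_{u'}|^2+k\big(ra_u^2+ra_e'^2-2a_ua'_e\big).$$

At each $u'$, the three numbers $a_e'$ range over the zero-sum triples, and $|\xi_{u'}|^2=\frac23\sum_{e\ni u'}a_e'^2$. The component of $\xi_u$ orthogonal to $\chi_1$ decouples, and we omit it. Each vertex entropy adds $|\xi_s|^2$. The Hessian form of $\Phi$ is therefore

$$(4+3rk)\sum_ua_u^2+\Big(\frac83+rk\Big)\sum_ea_e'^2-2k\sum_{e=\{u,u'\}}a_ua'_e.$$

Minimizing over the zero-sum triples gives the Schur complement

$$(4+3rk)|a|^2-\frac{3k^2}{8+3rk}\Big(3|a|^2-\frac13|Aa|^2\Big)=\frac{k^2}{8+3rk}\big(\gamma|a|^2+|Aa|^2\big).$$

The equality uses $k(1-r^2)=r$. This proves the first claim.

On the tree, $A^\top A$ is $3I$ plus the sum over the six vertices at distance two. The radial equations for the inverse are

$$(\gamma+3)G_0+6G_1=1,\qquad G_{j-1}+(\gamma+4)G_j+4G_{j+1}=0\quad(j\ge1).$$

The stated sequence solves them. There are $6\cdot4^{j-1}$ vertices at distance $2j\ge2$, so this solution is square summable and hence is the required one.

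Finally, $k\ge1/(3(1-r))=e^{2\beta-2}/9\ge2/3$. Thus $\gamma\le75/k$, and $\omega^2\le\gamma/2\le2500e^{-2\beta}$. $\square$

### Step 2: Hiding the Sign of the Gradient

Fix $j\ge1$, and let $N=6\cdot4^{j-1}$. Assume that the girth exceeds $4j$, so each $u\in U$ has $N$ vertices at distance $2j$. Draw a uniform hidden sign $\iota$ and independent uniform signs $\sigma_u$. Given these, draw the signs $\eta_u$ independently, with

$$\mathbb E[\eta_u\mid\sigma,\iota]=\frac\iota2\sin Y_u,\qquad Y_u=\frac1{\sqrt N}\sum_{v:\,\operatorname{dist}(u,v)=2j}\sigma_v.$$

**Lemma 8.** *Let $\delta=c_1e^{-2\omega j}$, where $c_1>0$ is small enough in terms of $\beta$. If the girth is large enough in terms of $\beta$ and $j$, then with probability at least $0.98$,*

$$\iota(-1)^jL'(0)\ge ce^{-3\omega j}.$$

*Proof.* Condition on $\iota$. Let $\mathcal H=\nabla^2\Phi(0)$. Regard $\sigma$ and $\eta$ as vectors supported on the coordinates $a_u$, and let $\xi$ be the minimizer at $w=0$.

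By Lemma 1(c), the beliefs on the segment from $0$ to $\xi$ lie in $\mathcal C$. There the third derivatives of each term of $\Phi$ are bounded by $C$. Expanding the equation $\nabla\Phi(\xi)=\delta\eta$ gives

$$\mathcal H\xi=\delta\eta+R,\qquad|R_s|\le C\sum_{s':\,\operatorname{dist}(s,s')\le1}|\xi_{s'}|^2.$$

Consequently,

$$\sum_u\sigma_ua_u=\delta\,\sigma^\top\Gamma\eta+(\mathcal H^{-1}\sigma,R).\tag{13}$$

*The remainder.* Each $\xi_s$ is bounded, so (12) gives $\sum_s|R_s|^{4/3}\le C\delta^2n$. Each coordinate of $\mathcal H^{-1}\sigma$ is a sum of independent signs whose coefficient vector has norm at most $\|\mathcal H^{-1}\|\le C$. Its fourth moment is therefore at most $C$. By the inequalities of Markov and Hölder, with probability at least $0.99$,

$$|(\mathcal H^{-1}\sigma,R)|\le(Cn)^{1/4}(C\delta^2n)^{3/4}\le C\delta^{3/2}n.$$

*The main term.* If $\operatorname{dist}(u,v)\ne2j$, then $\mathbb E[\sigma_v\eta_u]=0$. Otherwise $\mathbb E[\sigma_v\eta_u]=\iota\zeta$, where

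$$\zeta=\tfrac12\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})\ge\frac1{5\sqrt N}.$$

We claim that, as the girth tends to infinity,

$$\frac1n\sigma^\top(\gamma I+A^\top A)^{-1}\eta\ \longrightarrow\ \iota N\zeta G_j\quad\text{in probability.}\tag{14}$$

To see this, replace $1/(\gamma+x)$ with a polynomial $P$ that approximates it on $[0,9]$. This changes the left side, and also the tree entry $G_j$, by at most the uniform approximation error. For large girth, the entries of $P(A^\top A)$ agree with those on the tree. Moreover, $\sigma^\top P(A^\top A)\eta$ is a sum of $n$ bounded terms, each independent of all but boundedly many others. Chebyshev's inequality now gives (14).

Since $\sqrt N\ge2^j$, the limit in (14) has sign $\iota(-1)^j$ and magnitude at least $ce^{-\omega j}$. For small $c_1$, the remainder in (13) is at most half the main term. Finally, $n^{-1}\sum_u\sigma_u\to0$ in probability. The lemma follows from (11). $\square$

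### Step 3: Bounding the Information in the Queries

**Lemma 9.** *For an algorithm that makes at most $Q$ queries, the output distributions under $\iota=1$ and $\iota=-1$ have total variation distance at most $2Q^2/\sqrt N$.*

*Proof.* We may assume that the algorithm is deterministic and that $2Q^2<\sqrt N$. A query reveals $(\sigma_u,\eta_u)$ for at most one $u$. A transcript thus fixes these values on a set $I$ with $|I|\le Q$, and its probability is

$$P_\iota=4^{-|I|}\,\mathbb E\prod_{u\in I}\Big(1+\frac\iota2\eta_u\sin Y_u\Big).$$

The expectation is over the signs $\sigma_v$ with $v\notin I$.

Write $Y_u=Y_u^{\rm in}+Y_u^{\rm out}$, separating the terms inside and outside $I$. Then $|Y_u^{\rm in}|\le Q/\sqrt N$. In $P_{-1}$, negate all signs outside $I$, which does not change the expectation. The factor of $u$ becomes $1+\frac12\eta_u\sin(Y_u^{\rm out}-Y_u^{\rm in})$. It differs from the corresponding factor in $P_1$ by at most $Q/\sqrt N$, and all factors are at least $\frac12$. Hence, for every transcript,

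$$P_{-1}\ge(1-2Q/\sqrt N)^QP_1\ge(1-2Q^2/\sqrt N)P_1.\qquad\square$$

We can now finish the proof. On the event of Lemma 8, smoothness gives $\min_{|w|\le1} L(w)\le L(0)-c_2e^{-6\omega j}$ for some $c_2>0$ depending only on $\beta$. By convexity, $L(w)\ge L(0)$ whenever $\iota(-1)^jw\ge0$.

Given a small $\epsilon$, choose the largest $j$ with $10\epsilon\le c_2e^{-6\omega j}$. By Markov's inequality, the sign of an $\epsilon$-learner's output identifies $\iota$ with probability at least $0.88$. Suppose that the learner makes at most $Q$ expected queries on every instance. If we stop it after $10Q$ queries, it still succeeds with probability at least $0.78$. Lemma 9 then forces

$$Q\ge cN^{1/4}\ge c\,2^{j/2}\ge c\,\epsilon^{-\log2/(12\omega)}.$$

By Lemma 7, $\log2/(12\omega)\ge e^\beta/1000$. This proves Theorem 2. $\square$

## Appendix C: Proof of Theorem 3

In Steps 1–3, the labels are $\pm1$, and $C$ depends only on $\beta$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Parametrize beliefs by $\tau_s(i)\propto e^{\ell_si}$. By Lemma 1(c), $|\ell_s^*|\le\beta$.

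### Step 1: A Contraction at Every Temperature

Let $r=\tanh\beta$ and $\gamma=(1-r)(1-r^2)$.

**Lemma 10.** *There are smooth functions $\varphi_{e,s}:\mathbb R^2\to\mathbb R$ such that*

$$\ell_s^*=\frac1{d_s}\sum_{e=\{s,s'\}}\varphi_{e,s}(\ell_s^*,\ell_{s'}^*),\qquad|\partial_1\varphi_{e,s}|+|\partial_2\varphi_{e,s}|\le1-\gamma.$$

*Their derivatives of each fixed order are computable in constant time from $\theta_e$, $\rho_s$, and $d_s$, and are bounded on $[-2\beta,2\beta]^2$ in terms of $\beta$.*

*Proof.* Write $\theta_e(i,j)=c_0+c_1i+c_2j+Jij$, where $|J|\le\beta$. The distribution proportional to $e^{\theta_e(i,j)+ai+a'j}$ has first marginal parameter

$$\ell=a+c_1+\operatorname{artanh}\big(\tanh J\,\tanh(a'+c_2)\big),$$

and $\ell'$ is given by the symmetric formula. The Jacobian of $(a,a')\mapsto(\ell,\ell')$ has unit diagonal. Its off-diagonal entries $c,c'$ have the sign of $J$ and magnitude at most $r$. The first coordinate $a_{e,s}(\ell,\ell')$ of the inverse map therefore satisfies

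$$\partial_1a_{e,s}=\frac1{1-cc'}\le\frac1{1-r^2},\qquad\partial_1a_{e,s}-|\partial_2a_{e,s}|=\frac{1-|c|}{1-cc'}\ge1-r.$$

With $\nu=\rho_s/d_s$, define

$$\varphi_{e,s}(\ell,\ell')=\ell-\frac{\nu\ell+a_{e,s}(\ell,\ell')}{\nu+(1-r^2)^{-1}}.$$

The fixed-point equation is (5). Since $\partial_1\varphi_{e,s}\ge0$,

$$|\partial_1\varphi_{e,s}|+|\partial_2\varphi_{e,s}|\le1-\frac{\nu+1-r}{\nu+(1-r^2)^{-1}}\le1-\gamma.$$

The coefficients of $\ell$ and $a_{e,s}$ in $\varphi_{e,s}$ are bounded uniformly in $\nu$, so compactness bounds the derivatives. For two labels, $\pi_e$ is found by solving a quadratic equation, so $a_{e,s}$ is an elementary function. $\square$

### Step 2: Two Sampling Tools

The first tool is sparse sampling (Kearns, Mansour, and Ng 2002).

**Lemma 11.** *For any vertex $s$ and any $\delta>0$, one can use $O_{\beta,\delta}(1)$ queries to draw a rough estimate $Y_s\in[-\beta,\beta]$ with $\|Y_s-\ell^*_s\|_4\le\delta$.*

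*Proof.* At depth zero, return $0$. At depth $t+1$, draw $n$ independent uniform edges $e=\{s,s'\}$ at $s$. Evaluate each $\varphi_{e,s}$ at fresh depth-$t$ estimates for $s$ and $s'$, average the results, and clip to $[-\beta,\beta]$.

Fix a depth $T$ with $\beta(1-\gamma)^T\le\delta/4$. There are at most $(2n)^T$ calls of positive depth. In each, Hoeffding's inequality shows that the sampled average of $\varphi_{e,s}(\ell_s^*,\ell_{s'}^*)$ is within $\gamma\delta/4$ of $\ell_s^*$, except with probability $2e^{-\Omega_{\beta,\delta}(n)}$. If no exception occurs, Lemma 10 bounds the final error by $\delta/2$. As $n$ grows, the probability of any exception tends to zero, uniformly over instances. $\square$

The second tool combines Fourier inversion with the Poisson estimator (see Beskos et al. 2006).

**Lemma 12.** *Let $\psi$ be smooth on $\mathbb R^2$. Suppose that we can draw independent copies of a vector $U$ with mean $\ell\in[-\beta,\beta]^2$ and $\mathbb E|U-\ell|^2\le2$. Then $\psi(\ell)$ has an unbiased estimator that uses two copies in expectation. Its second moment is bounded in terms of $\beta$ and the derivatives of $\psi$ of order at most six on $[-2\beta,2\beta]^2$.*

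*Proof.* Multiply $\psi$ by a fixed smooth cutoff that equals one on $[-\beta,\beta]^2$ and is supported in $[-2\beta,2\beta]^2$. Apply $(1-\partial_1^2-\partial_2^2)^3$ to the product, and call the result $\tilde\psi$. Fourier inversion gives

$$\psi(\ell)=\frac1{4\pi^2}\iint\frac{\tilde\psi(v)\,e^{\mathrm i\omega\cdot(\ell-v)}}{(1+|\omega|^2)^3}\,dv\,d\omega.$$

Draw $v$ uniformly from $[-2\beta,2\beta]^2$, and draw $\omega$ with density $\frac2\pi(1+|\omega|^2)^{-3}$. Draw $N$ from the Poisson distribution with mean $\nu=1+|\omega|^2$, so that $\mathbb EN=2$. Return

$$\frac{2\beta^2}\pi\,\tilde\psi(v)\,\operatorname{Re}\prod_{k=1}^N\Big(1+\frac{\mathrm i\,\omega\cdot(U_k-v)}\nu\Big).$$

Given $v$ and $\omega$, the product has mean $e^{\mathrm i\omega\cdot(\ell-v)}$. Its mean squared modulus is

$$\exp\Big(\frac{\mathbb E(\omega\cdot(U-v))^2}\nu\Big)\le\exp\big(\mathbb E|U-v|^2\big)\le C.\qquad\square$$

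For a matrix-valued $\psi$, the same copies serve all entries.

### Step 3: Removing the Bias

We linearize around a rough estimate, as Grill et al. (2019) do in planning. The linear term is sampled by a von Neumann–Ulam walk (Forsythe and Leibler 1950). We also estimate the Taylor remainder without bias, but rarely enough that the recursion dies out.

**Lemma 13.** *For every $s$, there is an unbiased estimator $U(s)$ of $\ell_s^*$ with variance at most one that uses $O_\beta(1)$ expected queries.*

*Proof.* A *draw* consists of a uniform edge $e=\{s,s'\}$ at $s$ and fresh estimates $Y=(Y_s,Y_{s'})$ from Lemma 11. For a draw, write $\varphi=\varphi_{e,s}$ and $\ell^*=(\ell_s^*,\ell_{s'}^*)$. We choose $\delta\le1$ and $n$ below. Define $U(s)=U_0+U_1+U_2$ as follows, with fresh randomness in every recursive call.

1. Let $U_0$ be the average of $\varphi(Y)$ over $n$ independent draws.
2. Make one more draw. Select at most one endpoint, choosing $v\in\{s,s'\}$ with probability $|\partial_v\varphi(Y)|$. Set $U_1=\operatorname{sign}(\partial_v\varphi(Y))\,(U(v)-Y_v)$, or $U_1=0$ if no endpoint is selected.
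3. Let $p=\gamma/16$. With probability $1-p$, set $U_2=0$. Otherwise, keep the draw from item 2, choose $\eta$ uniformly in $[0,1]$, and set $U_2=p^{-1}(1-\eta)D^\top\hat HD'$. Here $D$ and $D'$ are independent copies of $(U(s),U(s'))-Y$. The matrix $\hat H$ estimates $\nabla^2\varphi(Y+\eta(\ell^*-Y))$ by Lemma 12, using further independent copies of $Y+\eta D$.

A call makes at most $1-\gamma+8p=1-\gamma/2$ direct recursive calls in expectation. The recursion is therefore finite almost surely, with at most $2/\gamma$ calls in expectation.

Suppose first that the recursive calls are unbiased and have variance at most $A^2\le1$. Taylor's formula gives

$$\varphi(\ell^*)=\varphi(Y)+\nabla\varphi(Y)\cdot(\ell^*-Y)+\int_0^1(1-\eta)(\ell^*-Y)^\top\nabla^2\varphi\big(Y+\eta(\ell^*-Y)\big)(\ell^*-Y)\,d\eta.$$

The expectations of the three terms are $\mathbb EU_0$, $\mathbb EU_1$, and $\mathbb EU_2$. By Lemma 10, $\mathbb EU(s)=\ell_s^*$.

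Given the draw and $\eta$, the factors $D$, $D'$, and $\hat H$ are independent. Lemmas 10–12 thus give

$$\|U_0-\ell_s^*\|_2\le C(n^{-1/2}+\delta),\qquad\mathbb EU_1^2\le(1-\gamma)A^2+2\delta^2,$$

$$\mathbb EU_2^2\le\frac Cp\,\mathbb E\big(2A^2+|\ell^*-Y|^2\big)^2\le C(A^2+\delta^2)^2.$$

Hence, for a constant $C_1\ge1$ depending only on $\beta$,

$$\|U(s)-\ell_s^*\|_2\le(1-\gamma/2)A+C_1\big(A^2+\delta+n^{-1/2}\big).$$

Set $A=\gamma/(4C_1)$, and then choose $\delta$ and $n$ so that the right side is at most $A$.

To remove the supposition, let $U^{(t)}(s)$ be obtained by replacing every call at recursion depth $t$ with the exact value. By induction, $U^{(t)}(s)$ is unbiased and has variance at most $A^2$. Almost surely, it equals $U(s)$ for all large $t$. Uniform integrability gives $\mathbb EU(s)=\ell_s^*$, and Fatou's lemma gives the variance bound. $\square$

### Step 4: Proving the Three Claims

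*(a)* Draw a uniform edge $e=\{s,s'\}$. Apply Lemma 12 to $\pi_e$, viewed as a function of $(\ell_s,\ell_{s'})$, using copies of $(U(s),U(s'))$. This gives an unbiased estimate of $\tau_e^*$ with second moment at most $C$. Substituting it into the term of $e$ in (3) gives the required gradient estimator. Lemma 6, with zero bias, gives the learner.

*(b)* Take a star with $m$ leaves and center $s$, with all counting numbers equal to one. Let $\theta_e=w\sigma_eX_s$ and $\hat X_s=1$. The signs $\sigma_e$ are independent, and their common mean is either $40\epsilon$ or $-40\epsilon$. Write $\bar\sigma$ for their average. At the maximizer of (1), each leaf is uniform and independent of the center, so

$$L(w)-L(0)=-w\bar\sigma+\Big(1+\frac1m\Big)\log\cosh\frac{w\bar\sigma}{1+1/m}.$$

The last term lies in $[0,\bar\sigma^2/2]$. Hence every $w$ with $w\bar\sigma\le0$ has excess loss at least $|\bar\sigma|/2$. For large $m$, an $\epsilon$-learner therefore identifies the mean with probability at least $0.9$. It still succeeds with probability at least $0.8$ if stopped after ten times its expected number of queries. Each query reveals at most one sign and contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence between the two hypotheses. By Pinsker's inequality, $\Omega(\epsilon^{-2})$ queries are needed.

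*(c)* Use $W=\Pi$. Then $\hat g_t(e)$ depends only on a ball of radius $t+1$, and it can be computed in time $K\cdot\mathrm{poly}(t+1)$. Following Rhee and Glynn (2015), draw $t\ge0$ with probability $p_t=(1-\lambda)\lambda^t$, draw a uniform edge $e$, and return

$$\frac{\hat g_t(e)-\hat g_{t-1}(e)}{p_t},\qquad\text{where }\hat g_{-1}=0.$$

By (10), the mean telescopes to $\nabla L(w)$, and the second moment is $O(\sum_t\lambda^{2t}/p_t)=O(1)$. The expected number of queries is $\sum_tp_t\,\mathrm{poly}(t+1)=O(1)$, and the expected time is $O(K)$. Lemma 6 completes the proof. $\square$
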